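\documentclass[12pt]{article}
\usepackage[textwidth=16cm, textheight=22cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cf}{\rhd}
\newcommand{\un}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Monotonicity, Pareto Optimality and Min-max Rules in the Max-algebraic Analytic Hierarchy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benek Gursoy, Mason and Sergeev treated the multi-criteria Analytic Hierarchy Process (AHP) as the problem of minimising one maximal relative error for each criterion, and studied globally optimal, min-max optimal and Pareto optimal solutions. We determine which of these can be selected monotonically, so that improving the judgements on an alternative never lowers its weight relative to another. For at least four alternatives and at least two criteria, we prove that every monotone, weakly Pareto optimal rule is a generalised min-max rule: it balances the errors along one path of tolerances that does not depend on the data. Every path occurs. If the rule also treats the criteria symmetrically, its largest error always equals the max-algebraic generalised spectral radius. No continuity or invariance is assumed. With at least two criteria, a monotone rule that is fully Pareto optimal exists if and only if there are at most three alternatives.
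\end{abstract}

\section{Introduction}
\label{sec:intro}

In Saaty's Analytic Hierarchy Process (AHP)~\cite{Saaty}, $n$ alternatives are compared in pairs under each of $m$ criteria. The judgements for one criterion form a \emph{symmetrically reciprocal} matrix ({\it SR}-matrix): a positive matrix $A$ with $a_{ij}a_{ji}=1$, whose entry $a_{ij}$ says by what factor $i$ is preferred to $j$. The task is to produce a positive weight vector $x$ whose ratios $x_i/x_j$ reflect these judgements. Saaty used the Perron vector. Elsner and van~den~Driessche~\cite{EvdD1,EvdD2} used the max eigenvector, and showed that it minimises the maximal relative error or, equivalently, the function
\begin{equation}
\label{eq:err}
e_A(x)=\max_{1\le i,j\le n}a_{ij}x_j/x_i .
\end{equation}

For several matrices $A_1,\dots,A_m$, Benek Gursoy, Mason and Sergeev~\cite{BMS} proposed to regard $e_{A_1},\dots,e_{A_m}$ as the objectives of a multi-objective problem. They characterised the existence of a \emph{globally optimal} vector, which minimises all the errors at once. They identified the optimal value of the \emph{min-max} problem with the generalised spectral radius. They also showed that every min-max optimal vector is weakly Pareto optimal and that at least one is \emph{Pareto optimal}. Later work added a weighted min-max method~\cite{KS,Kriv26}, a complete description of the Pareto optimal vectors for two criteria~\cite{Kriv18}, and lexicographic methods~\cite{Kriv22}.

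These methods can give different rankings, so a reason is needed to prefer one of them. We look at how a method responds when the judgements change. A basic requirement is that an alternative should not suffer from being judged more favourably. For a single matrix, Csat\'o and Petr\'oczy~\cite{CP} showed that the row geometric mean meets this requirement while the Perron vector does not; see also the survey~\cite{BC}. With several matrices, it can fail even when the criteria agree on the best vector.

\begin{example}
\label{ex:main}
Four alternatives are compared under two criteria, with matrices
$$
A(s)=\left[\begin{array}{cccc}
1&s&1/2&2\\ 1/s&1&4&1\\ 2&1/4&1&1\\ 1/2&1&1&1
\end{array}\right],\qquad
B(s)=\left[\begin{array}{cccc}
1&s/8&4&1/4\\ 8/s&1&1/2&1/2\\ 1/4&2&1&1/2\\ 4&2&2&1
\end{array}\right].
$$
The product of the terms $a_{ij}x_j/x_i$ around a cycle does not depend on $x$. Its geometric mean is therefore a lower bound for (\ref{eq:err}), and the bound can be attained only if all the terms on the cycle are equal.

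For $s=1$, the cycle $1,4,2,3,1$ has weight $2^4$ in $A(1)$ and the cycle $1,3,2,1$ has weight $4^3$ in $B(1)$. The vector
$$x=[\,1\;\;2\;\;1\;\;1\,]^T$$
has errors $2$ and $4$, so it is globally optimal. The first cycle determines it up to a scalar multiple.

For $s=8$, the cycle $1,2,3,1$ has weight $4^3$ in $A(8)$ and the cycle $1,3,2,4,1$ has weight $2^4$ in $B(8)$. The vector
$$x'=[\,2\;\;1\;\;1\;\;4\,]^T$$
has errors $4$ and $2$, and is again the only globally optimal vector up to a scalar multiple.

The only change is that both criteria now rate alternative 1 more highly against alternative 2. Yet alternative 1, which was level with alternative 4, now has half its weight.
\end{example}

Call a rule for choosing the weight vector \emph{monotone} if raising entries in row $i$ never lowers any ratio $x_i/x_j$. The example shows that a monotone rule cannot always choose a Pareto optimal vector. We therefore ask only for weak Pareto optimality: no other vector should have a smaller error under every criterion. In general this leaves a wide choice for each instance, and a rule could be expected to favour different criteria in different instances.

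Our main result, Theorem~\ref{thm:main}, is that monotonicity removes this freedom when $n\ge4$. A monotone rule is weakly Pareto optimal if and only if it is a generalised min-max rule. Such a rule relaxes tolerances on the $m$ errors along a path fixed in advance, until the tolerances can be met. Every path belongs to some monotone rule. In particular, for $n\ge 4$, a monotone, weakly Pareto optimal rule that treats the criteria symmetrically always solves the min-max problem of~\cite{BMS} (Corollary~\ref{cor:anon}). At the level of rules, this is a converse to the observation in~\cite{BMS} that min-max optimal vectors are weakly Pareto optimal.

The nearest results of this form known to us come from bargaining theory. There, monotonicity axioms lead to the proportional solutions of Kalai~\cite{Kalai} and the monotone path solutions of Thomson and Myerson~\cite{TM}, and they conflict with full Pareto optimality~\cite{LR}. Those results assume that the chosen objective values depend only on the set of attainable values, and improve when that set grows. We make neither assumption: our axiom concerns the alternatives and does not mention the errors. The plan of Section~\ref{sec:protected}, in which the outcome of one conflict spreads to other conflicts and groups of criteria are then combined, is modelled on the usual proof of Arrow's theorem~\cite{Arrow,Sen}.

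Section~\ref{sec:pareto} deals with global and Pareto optimality. Section~\ref{sec:protected} contains the main argument, and Section~\ref{sec:minmax} derives the classification and returns to Example~\ref{ex:main}.

\section{Notation and Mathematical Background}
\label{sec:prelim}

The integers $n\ge2$ and $m\ge2$ are fixed, and $[m]=\{1,\dots,m\}$. The letters $k,l$ denote criteria, and $\un_i$ is the $i$th unit vector of $\RR^n$. For vectors, $r\le s$ and $r<s$ mean that the stated inequality holds in \emph{every} coordinate.

A \emph{profile} is a tuple $\Psi=(A_1,\dots,A_m)$ of $n\times n$ {\it SR}-matrices $A_k=[a^{(k)}_{ij}]$. Whenever an entry is changed, its reciprocal is changed with it. A positive vector $x$ is
\begin{itemize}
\item \emph{globally optimal} if it minimises every $e_{A_k}$;
\item \emph{min-max optimal} if it minimises $\max_k e_{A_k}$;
\item \emph{Pareto optimal} if no positive vector lowers one of the errors without raising another;
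\item \emph{weakly Pareto optimal} if no positive vector lowers all of the errors.
\end{itemize}
Write $\mu(A)$ for the maximal cycle geometric mean of $A$, which is its largest max eigenvalue~\cite{But}, and $\oplus$ for the entrywise maximum. The max-algebraic generalised spectral radius of $\Psi$ is $\hmu(\Psi)=\mu(A_1\oplus\dots\oplus A_m)$, and it is shown in~\cite{BMS} that
\begin{equation}
\label{eq:gsr}
\hmu(\Psi)=\min_{x>0}\,\max_{k}\,e_{A_k}(x).
\end{equation}

A \emph{rule} is any map $f$ that assigns to each profile a positive vector $f(\Psi)$, considered up to a scalar multiple. A rule is said to have one of the optimality properties above if $f(\Psi)$ has it for every $\Psi$. It is \emph{anonymous} if $f(\Psi)$ does not depend on the order of the matrices.

\begin{definition}
\label{def:mono}
The change from $\Psi$ to $\Psi'$ \emph{favours} $i$ if $\Psi'$ is obtained by increasing some entries in row $i$ of some of the matrices. A rule is \emph{monotone} if, for every such change,
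$$\frac{f_i(\Psi')}{f_j(\Psi')}\ge\frac{f_i(\Psi)}{f_j(\Psi)}\qquad\text{for all } j.$$
\end{definition}

It is enough to check this for changes of one entry. The two axioms of~\cite{CP} are consequences of it. \emph{Rank monotonicity} requires that a change favouring $i$ preserves each inequality $f_i\ge f_j$. \emph{Weight monotonicity} requires that it does not lower $f_i/\sum_jf_j$. The three notions coincide for rules that are \emph{invariant to row multiplication}~\cite{Csato}, meaning that replacing every $A_k$ by $DA_kD^{-1}$, for a positive diagonal matrix $D$, replaces $f(\Psi)$ by $Df(\Psi)$.

\begin{proposition}
\label{pro:equiv}
A rule that is invariant to row multiplication, and is rank monotone or weight monotone, is monotone.
\end{proposition}
\begin{proof}
Suppose that a change favouring $i$ lowers $f_i/f_j$ from $\alpha$ to $\alpha'$. Scale both profiles by $D=\diag(d_1,\dots,d_n)$. If $\alpha'<d_j/d_i<\alpha$, rank monotonicity fails. If $d_i=d_j=1$ and the other $d_p$ are small enough, weight monotonicity fails.
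\end{proof}

Our proofs use logarithms. For $y\in\RR^n$ define the \emph{residuals} and the logarithmic errors by
$$
R^k_{ij}(\Psi,y)=\log a^{(k)}_{ij}-y_i+y_j,\qquad
E_k(\Psi,y)=\max_{i,j}R^k_{ij}(\Psi,y).
$$
Since $R^k_{ji}=-R^k_{ij}$, we have $E_k=\max_{i,j}|R^k_{ij}|\ge0$. Moreover, $E_k(\Psi,\log x)=\log e_{A_k}(x)$. Put $E=(E_1,\dots,E_m)$. For a rule $f$ we write
$$F(\Psi)=\log f(\Psi),\qquad E^f(\Psi)=E(\Psi,F(\Psi)).$$
Increasing entries in column $q$ is the reverse of a change favouring $q$. A monotone rule therefore has the following property.
\begin{itemize}
\item[(M)] $F_p-F_q$ does not decrease when entries in row $p$ are increased, nor when entries in column $q$ are increased.
\end{itemize}

We can now say precisely what a generalised min-max rule is.

\begin{definition}
\label{def:path}
A \emph{tolerance path} is a continuous map $\gamma:[0,1]\to[0,\infty]^m$, nondecreasing in each coordinate, with $\gamma(0)=(0,\dots,0)$ and $\gamma(1)=(\infty,\dots,\infty)$. A rule $f$ is \emph{min-max along $\gamma$} if, for all $\Psi$, $y$ and $t$,
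\begin{equation}
\label{eq:along}
E(\Psi,y)<\gamma(t)\quad\Longrightarrow\quad E^f(\Psi)\le\gamma(t).
\end{equation}
\end{definition}

If every $\gamma_k$ is strictly increasing, (\ref{eq:along}) says exactly that $f(\Psi)$ minimises
$$\max_k\,\gamma_k^{-1}\bigl(\log e_{A_k}(x)\bigr).$$
The diagonal path gives the problem in (\ref{eq:gsr}). Paths on which some coordinates stand still allow priorities among the criteria.

\begin{proposition}
\label{pro:weak}
A rule that is min-max along a tolerance path is weakly Pareto optimal.
\end{proposition}
\begin{proof}
Suppose that $E(\Psi,y)<E^f(\Psi)$. The set of $t$ with $E(\Psi,y)<\gamma(t)$ is open in $[0,1]$, contains $1$ and omits $0$. As $\gamma$ is nondecreasing, it is an interval $(t_0,1]$. By (\ref{eq:along}) and continuity, $E^f(\Psi)\le\gamma(t_0)$. Hence $E(\Psi,y)<\gamma(t_0)$, a contradiction.
\end{proof}

\section{Globally Optimal and Pareto Optimal Rules}
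\label{sec:pareto}

We first record what Example~\ref{ex:main} implies in general, and show that it uses the least possible number of alternatives.

\begin{theorem}
\label{thm:pareto}
Let $m\ge2$.
\begin{itemize}
\item[(i)] If $n\ge4$, a rule that returns a globally optimal vector whenever one exists is neither rank monotone nor weight monotone. This applies to every Pareto optimal rule.
\item[(ii)] If $n\le3$, there is a monotone Pareto optimal rule.
\end{itemize}
\end{theorem}
\begin{proof}
(i): In Example~\ref{ex:main}, use $B(s)$ for $m-1$ of the criteria, and replace alternative 4 by $n-3$ copies whose mutual comparisons equal $1$. Extend $x$ and $x'$ by repeating their last entries. The errors are unchanged, and the cycles in the example can be taken through any copy. The extended vectors are therefore still the only globally optimal ones. Now scale by $D=\diag(6,1,1,4,\dots,4)$. As $e_{DAD^{-1}}(Dx)=e_A(x)$, the rule must return
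$$[\,6\;\;2\;\;1\;\;4\;\cdots\;4\,]^T\ \text{ for } s=1,\qquad [\,12\;\;1\;\;1\;\;16\;\cdots\;16\,]^T\ \text{ for } s=8.$$
The change favours alternative 1. However, that alternative loses first place, and its normalised weight falls from $6/(4n-3)$ to $6/(8n-17)$. Finally, when a globally optimal vector exists, every Pareto optimal vector has the same errors and so is globally optimal.

(ii): Let $f(\Psi)$ be the vector of row geometric means of $A_1$. This rule is monotone. For $n=2$ it gives the only vector with $e_{A_1}=1$. For $n=3$, the sum $R^1_{12}+R^1_{23}+R^1_{31}$ does not depend on $y$, so $E_1$ is least exactly when these three residuals are equal. This happens at $f(\Psi)$ and its multiples only. In both cases $f(\Psi)$ is the unique minimiser of one error, and hence is Pareto optimal.
\end{proof}

\begin{remark}
Part (i) holds however ties are broken. It covers every choice of a vector that is both min-max and Pareto optimal, as proposed in~\cite{BMS}. It also covers positively weighted sums of the errors, lexicographic orderings of the errors, and the minimisation of $\max_k e_{A_k}(x)/\mu(A_k)$. The choice of error function matters here: for logarithmic least squares errors, the weighted geometric mean method (see~\cite{Kriv26}) is both Pareto optimal and monotone.
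\end{remark}

\section{Weak Pareto Optimality and Protected Criteria}
\label{sec:protected}

Throughout this section $n\ge4$, and $f$ is a monotone, weakly Pareto optimal rule.

\begin{definition}
Criterion $k$ is \emph{protected} at $r\in[0,\infty]^m$ if, for all $\Psi$ and $y$,
$$E(\Psi,y)<r\quad\Longrightarrow\quad E^f_k(\Psi)\le r_k.$$
\end{definition}

When $E(\Psi,y)<r$, weak Pareto optimality gives some $k$ with $E_k^f(\Psi)\le r_k$. Our aim is to show that one $k$ serves for all profiles. For the rest of the section we fix $r\in(0,\infty)^m$.

\subsection{Conflicts between Two Groups of Criteria}

A \emph{position} is a pair $X=(\Psi,y)$ with $E(\Psi,y)\le r$. We specify a position by its \emph{base} $y$ and its residuals $R^k_{ij}=R^k_{ij}(\Psi,y)$, which may be any skew-symmetric array with $|R^k_{ij}|\le r_k$. Unless we say otherwise, the base is kept fixed when a position is changed, so increasing a residual means increasing the corresponding entry.

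The \emph{displacement} of $X$ is $z=F(\Psi)-y$. The residuals of the vector chosen by the rule are
\begin{equation}
\label{eq:shift}
R^k_{ij}(\Psi,F(\Psi))=R^k_{ij}-z_i+z_j .
\end{equation}
An arc $(i,j)$ is \emph{tight} for $k$ if $R^k_{ij}=r_k$. A pair $\{i,j\}$ is \emph{slack} if $|R^k_{ij}|<r_k$ for all $k$. Criterion $k$ is \emph{violated} if $E^f_k(\Psi)>r_k$. By (\ref{eq:shift}), this happens whenever some arc $(i,j)$ is tight for $k$ and $z_i<z_j$.

Let $L\subseteq[m]$ be nonempty and let $K=[m]\setminus L$. An \emph{$L$-arc} is an arc that is tight for every criterion in $L$, and $K$-arcs are defined likewise. A position is \emph{$K$-acyclic} if the arcs that are tight for at least one criterion in $K$ contain no directed cycle. It is \emph{lost} (by $L$) if it is $K$-acyclic and every criterion in $L$ is violated.

The next lemma is the only place in this section where weak Pareto optimality is used directly.

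\begin{lemma}
\label{lem:basic}
If a position is lost, then $K\ne\emptyset$ and $z_i>z_j$ for every $K$-arc $(i,j)$.
\end{lemma}
\begin{proof}
By acyclicity there is $h\in\RR^n$ with $h_i>h_j$ whenever $(i,j)$ is tight for some criterion in $K$. For small $\varepsilon>0$ we have
$$E_k(\Psi,y+\varepsilon h)<r_k\quad(k\in K),\qquad E_k(\Psi,y+\varepsilon h)<E_k^f(\Psi)\quad(k\in L).$$
The second inequality holds because $E_k(\Psi,y)\le r_k<E^f_k(\Psi)$. By weak Pareto optimality, some $k$ satisfies $E^f_k(\Psi)\le E_k(\Psi,y+\varepsilon h)$. This $k$ must lie in $K$, and so $E^f_k(\Psi)<r_k$. For a $K$-arc $(i,j)$, (\ref{eq:shift}) now gives $r_k-z_i+z_j<r_k$.
\end{proof}

In the rest of this subsection $L$ and $K$ are both nonempty.

\begin{lemma}
\label{lem:transfer}
Let $X$ be lost and let $(p,q)$ be a $K$-arc of $X$. Let $X'$ be a $K$-acyclic position obtained from $X$ by increasing residuals in row $p$, or in column $q$. If $X'$ has a directed path of $L$-arcs from $q$ to $p$, then $X'$ is lost.
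\end{lemma}
\begin{proof}
Lemma~\ref{lem:basic} gives $z_p>z_q$, and (M) gives $z'_p>z'_q$ for the displacement of $X'$. Some arc $(i,j)$ of the path then has $z'_i<z'_j$. Since it is an $L$-arc, every criterion in $L$ is violated.
\end{proof}

We say that there is a \emph{conflict} $p\cf q$ if $(p,q)$ is a $K$-arc and $(q,p)$ is an $L$-arc, that is,
$$R^k_{pq}=r_k\quad(k\in K),\qquad R^k_{pq}=-r_k\quad(k\in L).$$
A pair $\{i,j\}$ is \emph{free} if there are $p,q\notin\{i,j\}$, possibly equal, such that one of the following holds:
\begin{itemize}
\item[(a)] $p\cf i\cf q$, or $p\cf j\cf q$;
\item[(b)] $i\cf p$ and $j\cf q$;
\item[(c)] $p\cf i$ and $q\cf j$.
\end{itemize}

\begin{lemma}
\label{lem:free}
Let $X$ be lost and let $\{i,j\}$ be free in $X$. Then every $K$-acyclic position $X'$ that differs from $X$ only in the residuals of this pair is lost.
\end{lemma}
\begin{proof}
Set $R^1_{ij},\dots,R^m_{ij}$ to zero one at a time, and then give them their new values one at a time. In the first phase no arc becomes tight. In the second, every arc that is tight for a criterion is also tight for it in $X'$. All the intermediate positions are therefore $K$-acyclic.

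In each of the cases (a)--(c) there is a conflict that starts at $i$ or ends at $j$, and also a conflict that starts at $j$ or ends at $i$. Neither is affected by the changes. A step that increases $R^k_{ij}$ is an increase in row $i$ and in column $j$, so Lemma~\ref{lem:transfer} applies with the $K$-arc of the first conflict; the required path is its reverse arc. A step that decreases $R^k_{ij}$ increases $R^k_{ji}$, and we use the second conflict in the same way.
\end{proof}

A \emph{star with centre $c$} is a position in which every pair is either slack or a conflict involving $c$, and in which $u\cf c\cf v$ for some $u$ and $v$. Every star is $K$-acyclic.

\begin{proposition}
\label{pro:spread}
If one star is lost, then every star, with any base and any centre, is lost.
\end{proposition}
\begin{proof}
\emph{Step 1: the same base and centre.} Take a lost star with $u\cf c\cf v$. For any other alternative $w$, the pair $\{c,w\}$ is free by (a). By Lemma~\ref{lem:free}, we may make it a conflict of either orientation, or give it any slack values, and the star remains lost. In particular, $w$ can take over the role of $u$ or of $v$. There are at least three alternatives besides $c$, so such replacements lead from $(u,v)$ to any ordered pair of them; for example, $(u,v)$, $(w,v)$, $(w,u)$, $(v,u)$. They do not alter the pairs that avoid $c$.

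Now let a target star be given. For distinct $i,j\ne c$, choose $v\notin\{i,j,c\}$, arrange that $i\cf c\cf v$, and then that $j\cf c$. The pair $\{i,j\}$ is free by (b), and we give it its target values. Do this for every pair avoiding $c$. Finally, arrange two conflicts $u'\cf c\cf v'$ of the target, and give the remaining pairs $\{c,w\}$ their target values. Hence the target is lost.

\emph{Step 2: changing the base.} Suppose that the stars with base $y$ and centre $c$ are lost. Given $w\ne c$, choose distinct $u,v\notin\{c,w\}$. Let $(\Psi,y)$ be the star with $u\cf c\cf v$ in which all other residuals are zero. If $|\tau|<\min_kr_k$, then $(\Psi,y+\tau\un_w)$ is also a star with centre $c$. It is lost, since whether a criterion is violated depends only on $\Psi$ and $r$. By Step 1, all stars with this base and centre are lost. Finitely many such moves, and the addition of a constant vector, lead from $y$ to any base.

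\emph{Step 3: changing the centre.} Given $v\ne c$, choose distinct $u,w\notin\{c,v\}$. Start from a lost star whose conflicts are $u\cf c$, $c\cf v$ and $c\cf w$. Make the following changes in turn.
\begin{center}
\begin{tabular}{ll}
Change & Why the pair is free\\ \hline
create $v\cf w$ & $c\cf v$ and $c\cf w$\\
make $\{c,w\}$ slack & $u\cf c\cf v$\\
create $u\cf v$ & $c\cf v\cf w$\\
make $\{u,c\}$ slack & $u\cf v$ and $c\cf v$
\end{tabular}
\end{center}
Every conflict that occurs points forward in the order $u,c,v,w$, so all these positions are $K$-acyclic. By Lemma~\ref{lem:free} they are lost. The last one has the conflicts $u\cf v$, $c\cf v$ and $v\cf w$, and is a star with centre $v$. Steps 1 and 2 complete the proof.
\end{proof}

\subsection{Existence of a Protected Criterion}

Call a nonempty proper subset $L$ of $[m]$ \emph{losing} if the stars defined by $L$ and its complement are lost by $L$. By Proposition~\ref{pro:spread}, it is enough to find one such star. We show first that a single failure to protect a criterion produces one.

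\begin{proposition}
\label{pro:single}
If $k$ is not protected at $r$, then $\{k\}$ is losing.
\end{proposition}
\begin{proof}
Put $L=\{k\}$ and $K=[m]\setminus\{k\}$. There are $\Psi$, $y^0$ and an arc $(u,v)$ such that
$$E(\Psi,y^0)<r,\qquad R^k_{uv}(\Psi,F(\Psi))>r_k.$$
Let $y=y^0-\tau\un_u$, where $\tau=r_k-R^k_{uv}(\Psi,y^0)>0$, and take residuals and displacements with respect to $y$. Then $R^k_{uv}=r_k$, so $z_v>z_u$ by (\ref{eq:shift}). The pairs avoiding $u$ are slack. The residuals in column $u$ have been lowered by $\tau$, so $R^l_{iu}<r_l$ for all $i$ and $l$, although they may lie below $-r_l$.

Choose two further alternatives $c$ and $w$. In column $u$, raise $R^l_{vu}$ to $r_l$ for $l\in K$, raise $R^l_{cu}$ to $r_l$ for all $l$, and raise every negative $R^l_{iu}$ with $i\notin\{v,c\}$ to zero. Then, in row $v$, raise $R^l_{vc}$ to $r_l$ for all $l$. We obtain a position in which $v\cf u$, the arcs $(v,c)$ and $(c,u)$ are tight for all criteria, and all other pairs are slack. It is $K$-acyclic. By (M) we still have $z_v>z_u$, so $k$ is violated and the position is lost.

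We now apply Lemma~\ref{lem:transfer} four times.
\begin{center}
\begin{tabular}{llll}
Change & $K$-arc $(p,q)$ & Path of $L$-arcs & New conflict\\ \hline
raise $R^l_{cw}$ to $r_l$ for $l\in K$ & $(c,u)$ & $u,v,c$ & none\\
raise $R^k_{wc}$ to $r_k$ & $(v,c)$ & $c,u,v$ & $c\cf w$\\
raise $R^k_{cv}$ to $r_k$ & $(c,w)$ & $w,c$ & $v\cf c$\\
raise $R^l_{uc}$ to $r_l$ for $l\in K$ & $(v,c)$ & $c,v$ & $u\cf c$
\end{tabular}
\end{center}
The first and third changes are in row $p$; the second and fourth are in column $q$. After each of the first three, the arcs tight for criteria in $K$ are $(v,u)$, $(v,c)$, $(c,u)$ and $(c,w)$. The fourth replaces $(c,u)$ by $(u,c)$. All four positions are thus $K$-acyclic, and hence lost.

In the last position $u\cf c$ and $v\cf c$, so $\{u,v\}$ is free by (b). Making this pair slack gives a star with centre $c$, which is lost by Lemma~\ref{lem:free}.
\end{proof}

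Next we show that losing groups gain nothing by joining together.

\begin{proposition}
\label{pro:union}
If $L_1$ and $L_2$ are disjoint losing sets, then $L=L_1\cup L_2$ is a proper subset of $[m]$ and is losing.
\end{proposition}
\begin{proof}
Let $K=[m]\setminus L$, which for the moment may be empty. Choose distinct alternatives $c,u,v,w$. We define four positions with base $0$, whose residuals vanish outside the pairs $\{c,u\}$, $\{c,v\}$ and $\{c,w\}$. In the table, each triple gives the signs of $R^k_{cj}=\pm r_k$ for $k\in L_1$, $k\in L_2$ and $k\in K$, in that order.
$$
\begin{array}{c|ccc}
 & j=u & j=v & j=w\\ \hline
X   & (+,-,-) & (-,+,-) & (-,-,+)\\
X_1 & (+,-,-) & (-,+,+) & (-,+,+)\\
X_2 & (+,-,+) & (-,+,-) & (+,-,+)\\
X_3 & (+,+,-) & (+,+,-) & (-,-,+)
\end{array}
$$
Each of $X_1,X_2,X_3$ is obtained from $X$ by increasing residuals in row $c$.

The position $X_1$ is a star for $L_1$ and its complement, with $u\cf c$. It is lost by $L_1$, so $z_u>z_c$ in $X_1$ by Lemma~\ref{lem:basic}. By (M), $z_u>z_c$ in $X$ as well. Since $(c,u)$ is an $L_1$-arc of $X$, all criteria in $L_1$ are violated in $X$. The same argument with $X_2$ and $v$ shows that all criteria in $L_2$ are violated in $X$.

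As $X$ is $K$-acyclic, it is lost by $L$, and Lemma~\ref{lem:basic} gives $K\ne\emptyset$. The position $X_3$ is then a star for $L$ and $K$. It is lost by Lemma~\ref{lem:transfer}, applied to $X$ with $(p,q)=(c,w)$.
\end{proof}

\begin{theorem}
\label{thm:protected}
Let $n\ge4$ and let $f$ be monotone and weakly Pareto optimal. At every $r\in(0,\infty)^m$, some criterion is protected.
\end{theorem}
\begin{proof}
Otherwise every singleton is losing by Proposition~\ref{pro:single}. By Proposition~\ref{pro:union} and induction, $\{1,\dots,k\}$ is then a losing proper subset of $[m]$ for each $k\le m$. This is impossible for $k=m$.
\end{proof}

\section{Min-max Rules and the Generalised Spectral Radius}
\label{sec:minmax}

We now assemble the tolerances at which all criteria are protected into a path, and show conversely that each path belongs to a monotone rule.

\subsection{The Tolerance Path of a Rule}

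In this subsection we continue to assume that $n\ge4$ and that $f$ is monotone and weakly Pareto optimal. Let $G_k\subseteq[0,\infty]^m$ be the set of points at which $k$ is protected. These sets have three properties.
\begin{itemize}
\item[(G1)] $G_k$ is closed. Indeed, its complement is the union over all $\Psi$ and $y$ of the open sets $\{r\mid E(\Psi,y)<r,\ r_k<E^f_k(\Psi)\}$.
\item[(G2)] The sets $G_k$ cover $[0,\infty]^m$, by Theorem~\ref{thm:protected} and (G1).
\item[(G3)] If $r\in G_k$, $s\le r$ and $s_k=r_k$, then $s\in G_k$, directly from the definition.
\end{itemize}
Let $G$ be the set of points of $\bigcap_kG_k$ with no zero coordinate. It contains $(\infty,\dots,\infty)$.

\begin{lemma}
\label{lem:chain}
If $r,s\in G$, then $r\le s$ or $s\le r$.
\end{lemma}
\begin{proof}
Suppose that $r_k<s_k$ and $s_l<r_l$. Then $k\ne l$, and $r_k$ and $s_l$ are finite. Let $\Psi$ be given by
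$$\log a^{(k)}_{12}=r_k+\varepsilon,\qquad \log a^{(l)}_{21}=s_l,$$
with all other comparisons equal to $1$. For small $\varepsilon>0$ we have $E(\Psi,2\varepsilon\un_1)<r$ and $E(\Psi,-\varepsilon\un_1)<s$. Hence $E^f_k(\Psi)\le r_k$ and $E^f_l(\Psi)\le s_l$. This is impossible, because $R^k_{12}+R^l_{21}=r_k+s_l+\varepsilon$ at every $y$.
\end{proof}

For the next two proofs, identify $[0,\infty]^m$ with the cube $[0,1]^m$ by applying $t\mapsto t/(1+t)$ in each coordinate. Let $\sigma(r)$ be the sum of the coordinates of $r$ in the cube. The following is a standard covering argument of Sperner type.

\begin{lemma}
\label{lem:descent}
If $r\in G$, then for all sufficiently small $\delta>0$ there is $s\in G$ with $\sigma(s)=\sigma(r)-\delta$.
\end{lemma}
\begin{proof}
Work in the cube and let $0<\delta<\min_kr_k$. For $\lambda$ in the simplex $\{\lambda\ge0\mid\sum_k\lambda_k=1\}$, let $d_k(\lambda)$ be the distance from $r-\delta\lambda$ to $G_k$. By (G1), it is enough to find $\lambda$ at which all the $d_k$ vanish. If there is none, then
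$$\lambda\mapsto\frac{(d_m(\lambda),d_1(\lambda),\dots,d_{m-1}(\lambda))}{d_1(\lambda)+\dots+d_m(\lambda)}$$
maps the simplex continuously into itself, and has a fixed point $\lambda$ by Brouwer's theorem. By (G2), $d_k(\lambda)=0$ for some $k$. Then $\lambda_{k+1}=0$, with indices taken modulo $m$, and (G3) gives $d_{k+1}(\lambda)=0$. Repeating this step shows that all the $d_k(\lambda)$ vanish, a contradiction.
\end{proof}

\begin{proposition}
\label{pro:path}
The rule $f$ is min-max along some tolerance path.
\end{proposition}
\begin{proof}
The closure $\Gamma$ of $G$ is compact, lies in $\bigcap_kG_k$, and is totally ordered by Lemma~\ref{lem:chain}. Hence $\sigma$ is an order-preserving homeomorphism from $\Gamma$ onto a compact set $T\subseteq[0,m]$ containing $m$. Let $r^0$ be the least point of $\Gamma$.

Since $r^0$ is a limit of points of $G$, every other point of $\Gamma$ lies above a point of $G$. It therefore has no zero coordinate and belongs to $G$. By Lemma~\ref{lem:descent}, $T$ contains an interval immediately to the left of each of its points other than $\sigma(r^0)$. Thus $T$ has no gap, and $T=[\sigma(r^0),m]$. The same lemma shows that $r^0\notin G$, so $r^0$ has a zero coordinate.

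Let $\gamma$ run along the segment from $0$ to $r^0$ and then along $\Gamma$. This is a tolerance path. On the segment, (\ref{eq:along}) holds vacuously, since no error is negative. On $\Gamma$ it holds because every criterion is protected.
\end{proof}

\subsection{A Monotone Rule for Every Path}

A min-max problem may have many solutions, and ties must be broken with care. We use lexicographic minimisation, as in strict Chebyshev approximation~\cite{Rice} and max-balancing~\cite{SS}. The proof of monotonicity is a lattice argument of the kind developed by Topkis~\cite{Topkis}.

\begin{proposition}
\label{pro:exist}
Let $n\ge2$. For every tolerance path $\gamma$ there is a monotone rule $f$ such that $E(\Psi,y)\le\gamma(t)$ implies $E^f(\Psi)\le\gamma(t)$. In particular, $f$ is min-max along $\gamma$. It is invariant to row multiplication, and it is anonymous if $\gamma_1=\dots=\gamma_m$.
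\end{proposition}
\begin{proof}
For $s\in[0,\infty)$ put $\phi_k(s)=\min\{t\mid\gamma_k(t)\ge s\}$. Then $\gamma_k(\phi_k(s))=s$ and
\begin{equation}
\label{eq:phi}
\phi_k(s)\le t\iff s\le\gamma_k(t).
\end{equation}
So $\phi_k$ is strictly increasing and lower semicontinuous. Let $M(\Psi,y)$ be the multiset of the numbers $\phi_k(|R^k_{ij}(\Psi,y)|)$ for $k\in[m]$ and $i<j$.

For multisets of equal size, write $M\prec M'$ if $M$ has the smaller multiplicity at the largest value where the multiplicities differ. This is the lexicographic order of the decreasing rearrangements. It is compatible with the sum of multisets: $M\preceq M'$ and $N\preceq N'$ imply $M+N\preceq M'+N'$, strictly if either hypothesis is strict. We use the following observation.
\begin{itemize}
\item[($*$)] If $\alpha+\beta=\alpha'+\beta'$ and both $\alpha,\beta$ lie between $\alpha'$ and $\beta'$, then
$$\{\phi_k(|\alpha|),\phi_k(|\beta|)\}\preceq\{\phi_k(|\alpha'|),\phi_k(|\beta'|)\},$$
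strictly unless $\{\alpha,\beta\}=\{\alpha',\beta'\}$.
\end{itemize}
Indeed, if the pairs differ, then $\alpha$ and $\beta$ lie strictly between $\alpha'$ and $\beta'$, so $|\alpha|$ and $|\beta|$ are less than $\max(|\alpha'|,|\beta'|)$.

\emph{Definition of the rule.} Normalise by $y_1=0$. Let $t_0$ be the largest member of $M(\Psi,0)$. At least one coordinate of $\gamma(t_0)$ is finite, so by (\ref{eq:phi}) the vectors $y$ with $\max M(\Psi,y)\le t_0$ form a nonempty compact set. For each $j$, the $j$th largest member of $M(\Psi,y)$ is lower semicontinuous in $y$. Minimising these functions in turn gives a vector that minimises $M(\Psi,\cdot)$. It is unique: for two different minimisers $y,y'$ with midpoint $y''$, ($*$) would give
$$M(\Psi,y'')+M(\Psi,y'')\prec M(\Psi,y)+M(\Psi,y').$$
Let $F(\Psi)$ be this minimiser. The implication in the statement follows from (\ref{eq:phi}). The invariance and anonymity assertions follow from uniqueness.

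\emph{Monotonicity.} Let the change from $\Psi$ to $\Psi'$ favour $p$. Let $y=F(\Psi)$ and $y'=F(\Psi')$, now normalised by $y_p=y'_p=0$, and let $\overline y$ and $\underline y$ be their coordinatewise maximum and minimum. We claim that
\begin{equation}
\label{eq:lattice}
M(\Psi,\overline y)+M(\Psi',\underline y)\preceq M(\Psi,y)+M(\Psi',y').
\end{equation}
It suffices to check that ($*$) applies to each criterion and each pair of alternatives. If $i,j\ne p$, the entries of the two profiles agree. The numbers $\overline y_j-\overline y_i$ and $\underline y_j-\underline y_i$ lie between $y_j-y_i$ and $y'_j-y'_i$ and have the same sum, as required. For a pair $\{p,j\}$, let $b\le b'$ be the logarithms of the two $(p,j)$ entries. The residuals on the right of (\ref{eq:lattice}) are $b+y_j$ and $b'+y'_j$. Those on the left are the same if $y_j\ge y'_j$. Otherwise they are $b+y'_j$ and $b'+y_j$, which lie between the former two and have the same sum. This proves (\ref{eq:lattice}).

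Since $y'$ is a minimiser for $\Psi'$ and $y$ is the unique normalised minimiser for $\Psi$, (\ref{eq:lattice}) forces $\overline y=y$. Hence $y'\le y$, that is, $y'_p-y'_j\ge y_p-y_j$ for all $j$.
\end{proof}

\subsection{The Classification}

\begin{theorem}
\label{thm:main}
Let $n\ge4$ and $m\ge2$. For a monotone rule $f$, the following are equivalent.
\begin{itemize}
\item[(i)] $f$ is weakly Pareto optimal;
\item[(ii)] $f$ is min-max along some tolerance path.
\end{itemize}
Moreover, for every tolerance path there is a monotone rule that is min-max along it.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{pro:path}, \ref{pro:weak} and~\ref{pro:exist}.
\end{proof}

By Proposition~\ref{pro:equiv}, rank monotonicity or weight monotonicity is enough here if $f$ is invariant to row multiplication. When the criteria are treated symmetrically, only the diagonal path remains.

\begin{corollary}
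\label{cor:anon}
Let $n\ge4$ and $m\ge 2$. A monotone, anonymous rule $f$ is weakly Pareto optimal if and only if
$$\max_k e_{A_k}(f(\Psi))=\hmu(\Psi)\qquad\text{for every profile }\Psi.$$
Such rules exist.
\end{corollary}
\begin{proof}
Let $f$ be weakly Pareto optimal and let $\rho>\log\hmu(\Psi)$. By Theorem~\ref{thm:protected}, some criterion is protected at $r=(\rho,\dots,\rho)$. By anonymity, all of them are. By (\ref{eq:gsr}) there is $y$ with $E(\Psi,y)<r$, so $E^f(\Psi)\le r$. Now let $\rho$ decrease to $\log\hmu(\Psi)$. The converse and the existence statement follow from Propositions~\ref{pro:weak} and~\ref{pro:exist} for the diagonal path.
\end{proof}

\begin{remark}
Restricting attention to nearly consistent, nearly unanimous judgements does not change this conclusion. Fix any $\theta>1$, and suppose that the three axioms hold only among profiles with $\hmu(\Psi)<\theta$. Every profile used in Section~\ref{sec:protected} satisfies $E(\Psi,y)\le r$ for some $y$. The argument above therefore applies whenever $\rho<\log\theta$, and the rule is min-max optimal on the restricted domain.
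\end{remark}

The theorem also settles how unequal importance of the criteria can enter. Call a rule \emph{power invariant} if raising all entries of a profile to a power $p>0$ raises all weights to the power $p$.

\begin{corollary}
\label{cor:power}
Let $n\ge4$ and $m\ge 2$, and let $f$ be monotone, weakly Pareto optimal and power invariant. There are constants $\alpha_1,\dots,\alpha_m\ge0$, not all zero, such that $f(\Psi)$ minimises
$$\max_k\,e_{A_k}(x)^{\alpha_k}$$
for every profile $\Psi$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:descent}, the set $G\subseteq(0,\infty]^m$ contains a point $r$ with a finite coordinate. Power invariance gives $tr\in G$ for all $t>0$. Put $\alpha_k=1/r_k$, with $1/\infty=0$. If $\max_k\alpha_kE_k(\Psi,y)<t$, then $E(\Psi,y)<tr$. Hence $E^f(\Psi)\le tr$ and $\max_k\alpha_kE^f_k(\Psi)\le t$. As $y$ and $t$ are arbitrary, the result follows.
\end{proof}

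\begin{remark}
The method of~\cite{KS,Kriv26} minimises $\max_k w_ke_{A_k}(x)$. For fixed positive weights $w_k$, this corresponds to the path with coordinates $\max(0,t-\log w_k)$, suitably reparametrised. By Proposition~\ref{pro:exist}, its ties can be broken monotonically.
\end{remark}

\begin{example}[Example~\ref{ex:main} Revisited]
Apply the rule of Proposition~\ref{pro:exist} for the diagonal path. Both profiles have $\hmu=4$. The cycles of length three force the first three weights to be proportional to $1,2,1$ for $s=1$ and to $2,1,1$ for $s=8$. The fourth weight is then chosen to minimise the largest residual involving alternative 4. This gives
$$[\,1\;\;2\;\;1\;\;\sqrt2\,]^T\ \text{ for } s=1,\qquad [\,2\;\;1\;\;1\;\;2\sqrt2\,]^T\ \text{ for } s=8.$$
Alternative 1 gains on alternatives 2 and 3, and its ratio to alternative 4 stays at $1/\sqrt2$. The errors are $(2\sqrt2,4)$ and $(4,2\sqrt2)$, against $(2,4)$ and $(4,2)$ at the globally optimal vectors. The larger error is optimal in both profiles, and the cost of monotonicity falls on the smaller one.
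\end{example}

\section{Conclusions and Future Work}
\label{sec:conclus}

Monotonicity separates the three solution concepts of~\cite{BMS} once there are at least four alternatives and two criteria. No monotone rule always selects a Pareto optimal vector, or even a globally optimal vector when one exists (Theorem~\ref{thm:pareto}). Weak Pareto optimality is compatible with monotonicity, but only for generalised min-max rules (Theorem~\ref{thm:main}). Adding anonymity forces the largest error to equal the generalised spectral radius (Corollary~\ref{cor:anon}), while adding power invariance forces fixed criterion weights that act as exponents (Corollary~\ref{cor:power}).

Some restriction on $n$ is necessary. For $n=2$, the rule $x_1/x_2=\max_ka^{(k)}_{12}$ is monotone, anonymous and Pareto optimal without being min-max optimal. We have not determined whether Theorem~\ref{thm:main} holds for $n=3$. The theorem fixes the trade-off between the criteria but not the way ties are broken, and it would be of interest to describe all the monotone rules belonging to a given path. Finally, our proof allows the judgements to take arbitrary positive values, so the classification of rules defined only on a finite scale remains open.

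\begin{thebibliography}{00}

\bibitem{Arrow} K. J. Arrow, Social Choice and Individual Values, second edition, Wiley, New York (1963).

\bibitem{BMS} B. Benek Gursoy, O. Mason, S. Sergeev, The analytic hierarchy process, max algebra and multi-objective optimisation, Linear Algebra Appl. 438 (2013) 2911--2928; arXiv:1207.6572.

\bibitem{BC} S. Boz\'oki, L. Csat\'o, Theoretical properties of the eigenvector method, arXiv:2603.24274 (2026).

\bibitem{But} P. Butkovi\v{c}, Max-linear Systems: Theory and Algorithms, Springer, London (2010).

\bibitem{Csato} L. Csat\'o, Eigenvector Method and rank reversal in group decision making revisited, Fund. Inform. 156 (2017) 169--178.

\bibitem{CP} L. Csat\'o, D. G. Petr\'oczy, On the monotonicity of the eigenvector method, Eur. J. Oper. Res. 292 (2021) 230--237; arXiv:1902.10790.

\bibitem{EvdD1} L. Elsner, P. van den Driessche, Max-algebra and pairwise comparison matrices, Linear Algebra Appl. 385 (2004) 47--62.

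\bibitem{EvdD2} L. Elsner, P. van den Driessche, Max-algebra and pairwise comparison matrices II, Linear Algebra Appl. 432 (2010) 927--935.

\bibitem{Kalai} E. Kalai, Proportional solutions to bargaining situations: interpersonal utility comparisons, Econometrica 45 (1977) 1623--1630.

\bibitem{Kriv18} N. Krivulin, Using tropical optimization techniques in bi-criteria decision problems, arXiv:1810.08662 (2018).

\bibitem{Kriv22} N. Krivulin, Application of tropical optimization for solving multicriteria problems of pairwise comparisons using log-Chebyshev approximation, arXiv:2205.10969 (2022).

\bibitem{Kriv26} N. Krivulin, Application of log-Chebyshev approximation and tropical algebra to multicriteria problems of pairwise comparisons, arXiv:2601.17999 (2026).

\bibitem{KS} N. Krivulin, S. Sergeev, Tropical implementation of the Analytical Hierarchy Process decision method, Fuzzy Sets and Systems 377 (2019) 31--51; arXiv:1802.01989.

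\bibitem{LR} R. D. Luce, H. Raiffa, Games and Decisions, Wiley, New York (1957).

\bibitem{Rice} J. R. Rice, Tchebycheff approximation in a compact metric space, Bull. Amer. Math. Soc. 68 (1962) 405--410.

\bibitem{Saaty} T. L. Saaty, A scaling method for priorities in hierarchical structures, J. Math. Psychol. 15 (1977) 234--281.

\bibitem{SS} H. Schneider, M. H. Schneider, Max-balancing weighted directed graphs and matrix scaling, Math. Oper. Res. 16 (1991) 208--222.

\bibitem{Sen} A. Sen, Social choice theory, in: Handbook of Mathematical Economics, Vol. III, North-Holland, Amsterdam (1986) 1073--1181.

\bibitem{TM} W. Thomson, R. B. Myerson, Monotonicity and independence axioms, Internat. J. Game Theory 9 (1980) 37--49.

\bibitem{Topkis} D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305--321.

\end{thebibliography}
\end{document}
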